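# PrivateLayers: The Exact Privacy Cost of One-Message Nearest Neighbor Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A client sends one locally differentially private message about a query vector, and a server returns $k$ of its $n$ vectors. If a stored vector lies within distance $1$ of the query, a returned vector should lie within distance $c$. We determine the privacy parameter that this requires in high-dimensional Euclidean space. As $n/k\to\infty$ and then the failure probability tends to zero, it is $(\kappa(c)+o(1))\log(n/k)$, for an explicit function $\kappa$ built from the iterates of $w\mapsto w+1/w$. We give a mechanism, PrivateLayers, that attains this value on every database, and we prove that no mechanism does better. The constant lies strictly between the known exponents of data-dependent and data-independent hashing. It is also the exact space exponent of one-probe near neighbor data structures with vanishing error.

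## 1 Introduction

In content-based retrieval, a client maps an image or a text to a feature vector and asks a server for stored items with nearby features. The feature vector is sensitive. PrivateMail (Vepakomma, Balla and Raskar 2022) protects it without cryptography. The client learns an embedding with the help of public anchor data, adds Gaussian noise and dummy queries, and sends the result. The server replies with its best matches. That work compares the privacy-utility curves of several embeddings experimentally.

We ask for the best curve. We allow every one-message mechanism for the client and every decoding rule for the server, and we measure utility by the usual worst-case guarantee of approximate near neighbor search.

### Motivation

**1.** A comparison between mechanisms does not show how much better another embedding or noise distribution could be. This needs a lower bound that covers all of them.

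**2.** The privacy guarantee is a likelihood ratio $e^\epsilon$, and here $\epsilon$ has order $\log(n/k)$. A constant factor in $\epsilon$ is therefore a polynomial factor in the guarantee, or in the fraction of the database that must be downloaded.

## 2 Contributions

For $c>1$, put
$$W=\frac{2c^2}{c^2-1},\qquad \varphi(w)=w+\frac1w,\qquad \lambda=\frac{W+\sqrt{W^2-4}}2 ,$$
so that $\varphi(\lambda)=W$. Let $a_0=1$ and $a_{m+1}=\varphi(a_m)$, which gives $1,2,2.5,2.9,\dots$. Define the continuous function
$$\kappa(c)=\min_{m\ge0}\big\{m+\lambda(W-a_m)\big\}.\tag{1}$$

**1.** Our main result is that the optimal privacy parameter is $\kappa(c)\log(n/k)$ to first order, in the limit of small failure probability (Theorem 4). The upper bound uses pure privacy and holds in every dimension. The lower bound allows approximate privacy and needs only dimension $O(\log n)$.

**2.** If the distance to the nearest item can range over $[1,\Phi]$, the coefficient becomes $2\log\Phi/\log\frac{c^4}{2c^2-1}+O_c(1)$ (Theorem 5).

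**3.** An embedding learned from unlimited public samples of the database distribution saves less than a factor of two in the worst-case coefficient (Corollary 1).

**4.** One-probe data structures with vanishing error need $n^{\kappa(c)+o(1)}$ cells, and this many suffice (Corollary 2). For every $c>1$, this is polynomially more than the previous lower bound.

## 3 Related work

**Non-private near neighbor search:** For $c$ close to $1$, a query sketch of $O(\log n/(c-1)^2)$ bits suffices (Kushilevitz, Ostrovsky and Rabani 2000), and this order is optimal (Andoni, Indyk and Pătraşcu 2006). The closest work to ours is Andoni, Laarhoven, Razenshteyn and Waingarten (2017). With query time $n^{o(1)}$, their data-dependent structure has space exponent $c^4/(c^2-1)^2$. Data-independent filters have exponent $(c^2+1)^2/(c^2-1)^2$ (see also Christiani 2017). Building on Panigrahy, Talwar and Wieder (2010), they prove that the smaller exponent is a lower bound for one probe. Their data-dependent query reads information about the database adaptively, so it does not give a one-message protocol. Indyk and Wagner (2018) study the opposite direction, in which the database is sketched.

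**Private retrieval:** Goel et al. (2024) find the optimal mechanism for returning $k$ results to a query on the real line, under a metric relaxation of privacy. Hua et al. (2026) measure the trade-off between metric privacy and shortlist size for learned codes. We use standard local privacy (Kasiviswanathan et al. 2011), which protects every pair of queries. PrivateMail reports recall on image benchmarks, whereas our bounds concern worst-case databases. We do not use its analysis.

**Tools that we borrow:** Hashing a noisy description for a decoder with side information is due to Wyner and Ziv (1976). Layering for side information of unknown quality goes back to Heegard and Berger (1985). We use the Poisson representation of Li and El Gamal (2018) and the matching lemma of Li and Anantharam (2021). Our decoder modifies the stochastic localization of Eldan (2013), and its recentering plays the role that clustering plays in Andoni and Razenshteyn (2015).

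## 4 Approach

The database itself gives the server information about the query. For example, the center of a cluster is a rough estimate of every query near that cluster. The client does not know how good this estimate is, so its message must be useful at many levels of accuracy.

We describe a message by a concave function that records its information content at each level. A family of Gaussian clusters imposes constraints on this function, and the cheapest solution costs $\kappa(c)$. The main work is to show that every solution can be realized by a message that succeeds on all databases. Randomized response then makes the message private.

| Notation | Description |
|---|---|
| $x$, $S=(y_1,\dots,y_n)$ | Query and database in $\mathbb R^d$ |
| $k$ | Number of returned items |
| $r<R$ | Near and far radii |
| $\theta$ | $(R^2-r^2)/2$ |
| $\beta$ | Failure probability |
| $h$ | Profile of a message |
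| $\mathrm I(\cdot\,;\cdot)$ | Mutual information |

*Table 1: Notation. Logarithms are natural.*

## 5 Moving from one Gaussian sketch to layered sketches

### Preliminaries for one-message retrieval

The client and server share random coins that are independent of $x$ and $S$. The client sends one message, computed without access to $S$. The server returns at most $k$ items.

**Definition 1 (Accuracy).** Let $\Phi\ge1$. A protocol is $(c,\Phi,\beta)$-accurate if, whenever $\operatorname{dist}(x,S)\le\Phi$, with probability at least $1-\beta$ a returned item is within $c\max\{1,\operatorname{dist}(x,S)\}$ of $x$.

The case $\Phi=1$ is the standard $c$-approximate near neighbor problem.

### From databases to profiles

For radii $0<r<R$, take $W$ and $\lambda$ corresponding to the ratio $R/r$. Then $R^2=\theta W$ and $r^2=\theta(W-2)$. For $w\in[1,\lambda]$, put
$$D_w=\theta(W-w),\qquad \tau_w=\theta(W-\varphi(w))=D_w-\theta/w .$$

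**Definition 2 (Profile).** A profile is a concave, nondecreasing, eventually constant function $h$ on $[0,\infty)$ with $h(0)=0$. Its cost is its final value $h(\infty)$. It is *admissible* for $(r,R)$ if
$$h(D_w)-h(\tau_w)\ge1\qquad\text{for all }w\in[1,\lambda].\tag{2}$$

Informally, $h(D)\log n$ is what the message tells a server that already knows $x$ up to squared error $D$. In the $w$-th hard database of Section 6, the cluster center has squared error $D_w$, and identifying the near point reduces it to $\tau_w$. Condition (2) says that the message pays for this identification.

**Theorem 1.** *The least cost of a profile admissible for $(r,R)$ is $\kappa(R/r)$. A continuous profile attains it.*

*Proof.* Given an admissible $h$, let $H(t)=h(\theta(W-1))-h(\theta(W-t))$ on $[1,W]$. Then $H$ is convex, $H(1)=0$ and $H(W)\le h(\infty)$. Condition (2) reads $H(\varphi(w))\ge H(w)+1$.

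Let $m$ be the first index with $a_m>\lambda$. Then $a_m\le W$, and iteration gives $H(a_m)\ge m$. The chord of $H$ over $[\lambda,W]$ has slope at least $1/(W-\lambda)=\lambda$. By convexity,
$$H(W)\ge m+\lambda(W-a_m)\ge\kappa .$$

For the other direction, write $\varphi^j$ for the $j$-th iterate and set
$$G(t)=\max_{j\ge0}\{\lambda\varphi^j(t)-j\},\qquad t\in[1,W].$$
Passing from $j$ to $j+1$ changes the term by $\lambda/\varphi^j(t)-1$. So the maximum is attained at the first $j$ with $\varphi^j(t)>\lambda$, and $j\le m$. Each $\varphi^j$ is continuous, convex and strictly increasing on $[1,\infty)$, and hence so is $G$. Moreover, $G(\varphi(w))=G(w)+1$ for $w\le\lambda$, and $G(W)=\lambda W$. Therefore
$$h(D)=G(W)-G(\max\{1,W-D/\theta\})\tag{3}$$
is an admissible profile of cost $G(W)-G(1)=\kappa$. ∎

### Layered sketch queries (LSQ)

Fix a continuous profile $h$ and $\eta\in(0,1)$, and let $L=\log n$. Interpolate $h$ piecewise linearly with error at most $\eta/3$, and multiply by $1+2\eta$. By concavity, the result has the form
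$$\tilde h(D)=\sum_{\ell=1}^K v_\ell\min\{D,\Delta_\ell\},\qquad v_\ell,\Delta_\ell>0 .$$
Since $(1+2\eta)(1-\eta/3)\ge1+\eta$, condition (2) for $h$ implies
$$\tilde h(D_w)-\tilde h(\tau_w)\ge1+\eta.\tag{4}$$

Each term becomes a layer. Put $T_\ell=2v_\ell L$ and $N_\ell=\lceil e^{v_\ell\Delta_\ell L}\rceil$. The shared coins contain the following independent objects for each layer:

- a Poisson codebook $(z_{\ell,j})_{j\ge1}$, as described in Appendix D;
- a uniformly random function $\mathsf H_\ell:\mathbb N\to\{1,\dots,N_\ell\}$.

The codebook assigns to $x$ an index $J_\ell$ such that $z_{\ell,J_\ell}\sim\mathcal N(T_\ell x,T_\ell I_d)$. The *layered sketch query* is
$$\big(\mathsf H_1(J_1),\dots,\mathsf H_K(J_K)\big).$$
It takes at most $2^Kn^{(1+2\eta)h(\infty)}$ values.

**Theorem 2.** *Suppose that $h$ is admissible for $(r,R)$, and let $\beta>0$. For all large $n$, there is a decoder that maps $S$ and the LSQ to $O(1)$ items of $S$ with the following guarantee. If $\operatorname{dist}(x,S)\le r$, then with probability at least $1-\beta$ one of them is within $(1+\eta)R$ of $x$. The constants depend only on $h,r,R,\eta,\beta$.*

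*Proof sketch.* Appendices A and B give the full proof. Suppose the server has recovered layers of total weight $v$. We show that it can then find a good item, or else, for some $w$, list about $n^{1-\theta v/w}$ points of which one has squared distance at most $\tau_w$ from $x$. By (4), the remaining hashes are long enough to test this list. Any choice of indices that passes all the tests is correct in at least one new layer. The server tries each possibility for that layer and repeats. There are only $K$ layers, so it must eventually find a good item.

**Complexity analysis.** The message has $O(\log n)$ bits in every dimension. Our results concern information only: the codebooks are infinite, the decoder solves a stochastic differential equation, and we claim no running time bound.

## 6 Privatization of the layered sketch query

### Preliminaries

Write $M$ for the server's view, which consists of the shared coins and the message. Let $P_x$ be its law on query $x$.

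**Definition 3 (Local differential privacy).** A protocol is $(\epsilon,\delta)$-private if $P_x(E)\le e^\epsilon P_{x'}(E)+\delta$ for all queries $x,x'$ and all events $E$.

**Randomized response** (Warner 1965). To release a symbol from a finite alphabet $\mathcal Y$, give it weight $e^\epsilon$, give every other symbol weight $1$, and sample. This is $(\epsilon,0)$-private for every value of the shared coins. It changes the symbol with probability at most $|\mathcal Y|e^{-\epsilon}$.

### Derivation of the information bound

**Theorem 3.** *Let $c'>c$, and let $\mathcal R\subset(c/c',\Phi)$ be finite. There is a constant $C$ such that the following holds for $d\ge C\log n$. Suppose that a protocol is $(\epsilon,\delta)$-private and $(c,\Phi,\beta)$-accurate, and that*
$$\Lambda=(1-\beta-\delta-1/n)\log(n/k)-\log2>0 .$$
*Then some profile of cost at most $(\epsilon+\log2)/\Lambda$ is admissible for every pair $(r,c'r)$ with $r\in\mathcal R$.*

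*Proof.* **Bounded information.** The measure $\min\{P_x,e^\epsilon P_0\}$ has mass at least $1-\delta$. Replace $P_x$ by this measure, and put the missing mass on a new symbol $\perp$. The failure probability grows by at most $\delta$. All the new laws are dominated by one measure of mass $e^\epsilon+1$, namely $e^\epsilon$ times the original $P_0$ plus a unit mass at $\perp$. Hence $\mathrm I(M;X)\le\epsilon+\log2$ for every random query $X$.

**Concavity.** Let $B$ be a Brownian motion with $B_t\sim\mathcal N(0,tI_d/d)$. Take $\Sigma=(c'\Phi)^2$ and $X=B_\Sigma$, and put $F(t)=\mathrm I(M;B_t)$. By the Markov property,
$$F(t')-F(t)=\mathrm I(M;B_{t'}-B_t\mid B_t)\ge0\qquad(t\le t').$$
A standard exchangeability argument shows that $F$ is convex. Let $\xi,\xi'$ be the increments over $[t,t+u]$ and $[t+u,t+2u]$. Swapping them does not change $X$, so
$$F(t+2u)-F(t+u)=\mathrm I(\xi';M,B_t,\xi)\ge \mathrm I(\xi';M,B_t)=\mathrm I(\xi;M,B_t)=F(t+u)-F(t).$$
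Thus $F$ is bounded and midpoint convex, hence convex. Consequently
$$g(D)=F(\Sigma)-F(\max\{0,\Sigma-D\})$$
is a profile of cost $\mathrm I(M;X)$.

**Hard databases.** Fix $r\in\mathcal R$, $R=c'r$ and $w\in[1,\lambda]$. Put
$$O=B_{\Sigma-D_w},\qquad \xi=B_{\Sigma-\tau_w}-O .$$
Choose $i^*$ uniformly from $\{1,\dots,n\}$. Let $\xi_{i^*}=\xi$, let the other $\xi_i$ be independent copies of $\xi$, and set $y_i=O+w\xi_i$. Each $X-y_i$ is a centered isotropic Gaussian vector given $i^*$, with
$$\mathbb E\|X-y_{i^*}\|^2=\tau_w+\frac{\theta(w-1)^2}{w}=r^2,\qquad \mathbb E\|X-y_i\|^2=D_w+\theta w=R^2\quad(i\ne i^*).$$
Choose $\zeta>0$ so that $(1+\zeta)r\le\Phi$ and $(1-\zeta)R>c\max\{1,(1+\zeta)r\}$. For large $C$, with probability at least $1-1/n$, all $n$ distances are within a factor $1\pm\zeta$ of $r$ or $R$ respectively. So the server returns item $i^*$ with probability at least $1-\beta-\delta-1/n$.

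Now resample $M$ from its conditional law given $O$, independently of everything else. In this second experiment, $i^*$ is independent of $(M,S)$ and is returned with probability at most $k/n$. The relative entropy of the first experiment with respect to the second is
$$\mathrm I(M;\xi_1,\dots,\xi_n,i^*\mid O)=\mathrm I(M;\xi\mid O)=g(D_w)-g(\tau_w).$$
An event with probabilities $p$ and $p'$ in the two experiments forces relative entropy at least $p\log(1/p')-\log 2$. Therefore $g(D_w)-g(\tau_w)\ge\Lambda$. The function $g$ does not depend on $r$ or $w$, so $g/\Lambda$ is the required profile. ∎

### PrivateLayers for nearest neighbor retrieval

> **PrivateLayers**
>
> 1. **Parameters:** Choose $c'\in(1,c)$ and $\eta'\in(0,1)$ with $(1+\eta')^2c'+\eta'\le c$. Let $\mathcal R$ consist of $1,(1+\eta'),(1+\eta')^2,\dots$, up to the first value that is at least $\Phi$. Choose a continuous profile $h$ that is admissible for all $(r,c'r)$ with $r\in\mathcal R$.
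> 2. **Client computes the sketch:** Form the LSQ for $h$, $\eta'$ and database size $\lceil n/k\rceil$. Append $N=O(1)$ independent signs $s_t$ with means $\cos(\langle g_t,x\rangle+\psi_t)$. Here $g_t\sim\mathcal N(0,I_d)$ and $\psi_t\sim\mathrm{Unif}[0,2\pi]$ are fresh shared coins.
> 3. **Client privatizes:** Send the whole string by randomized response over its alphabet $\mathcal Y$, with $\epsilon=\log|\mathcal Y|+\log(3/\beta)$.
> 4. **Server retrieves:** Cover $S$ by $k$ groups of size $\lceil n/k\rceil$. In each group, run the decoder of Theorem 2 for every $r\in\mathcal R$. Return the candidate $y$ of that group that maximizes $\frac2N\sum_ts_t\cos(\langle g_t,y\rangle+\psi_t)$.

**Theorem 4 (Exact privacy cost).** *Fix $c>1$, $\beta\in(0,1)$ and $\eta>0$. There is a constant $C$ such that the following hold whenever $n/k\ge C$.*

*(i) In every dimension, PrivateLayers with suitable parameters is $(c,1,\beta)$-accurate and $(\epsilon,0)$-private, with*
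$$\epsilon\le(\kappa(c)+\eta)\log(n/k).$$

*(ii) If $d\ge C\log n$, every $(c,1,\beta)$-accurate and $(\epsilon,\delta)$-private protocol has*
$$\epsilon\ge\big((1-\beta-\delta)\kappa(c)-\eta\big)\log(n/k).$$

*Proof.* We first verify accuracy for any $\Phi$. Let $u=\max\{1,\operatorname{dist}(x,S)\}\le\Phi$, and take $r\in\mathcal R\cap[u,(1+\eta')u]$. Consider a group that contains the nearest item, and suppose first that the string is sent unchanged. By Theorem 2, with probability at least $1-\beta/3$, the group has a candidate within $(1+\eta')^2c'u$ of $x$.

The score in step 4 is an average of bounded independent terms with mean $e^{-\|x-y\|^2/2}$ (Rahimi and Recht 2007). There are $O(1)$ candidates in the group, and they are independent of the signs and the fresh coins. By Hoeffding's inequality, a constant $N$ estimates all their means to any fixed precision with probability at least $1-\beta/3$. The best distance is at most $c\Phi$, so a small enough precision loses at most $\eta'$ in distance. The selected item is then within $cu$ of $x$.

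Randomized response changes the string with probability at most $\beta/3$. So the protocol is $(c,\Phi,\beta)$-accurate, and
$$\epsilon\le(1+2\eta')h(\infty)\log(n/k)+O(1).\tag{5}$$

For $\Phi=1$ we have $\mathcal R=\{1\}$, and Theorem 1 supplies a profile of cost $\kappa(c')$. Taking $c'$ close to $c$ and then $\eta'$ small proves (i).

For (ii), apply Theorem 3 with $c'>c$ and a single radius. Theorem 1 gives $\epsilon+\log2\ge\kappa(c')\Lambda$, which is trivial if $\Lambda\le0$. Now take $c'$ close to $c$. ∎

**Theorem 5 (Unknown radius).** *Fix also $\Phi>1$, and put*
$$q=1-\frac4{W^2}=\frac{2c^2-1}{c^4},\qquad \nu(c)=\frac2{\log(1/q)} .$$
*Theorem 4 holds for $(c,\Phi,\beta)$-accuracy, with $\kappa(c)$ replaced by $\nu(c)\log\Phi+C_c$ in (i) and by $\nu(c)\log\Phi$ in (ii). The constant $C_c$ depends only on $c$.*

*Proof.* In both parts, evaluate $W,\lambda,q$ at $c'$ and finally take $c'$ close to $c$. We use
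$$\frac{\tau_w}{D_w}=1-\frac1{w(W-w)}\le q,\tag{6}$$
with equality at $w=W/2\in(1,\lambda)$.

(i) Let $\theta_0=(c'^2-1)/2$, $D_-=q\theta_0/\lambda$ and $D_+=4\Phi^2\theta_0W$. Define
$$h(D)=\frac1{\log(1/q)}\begin{cases}D/D_-,&D\le D_-,\\ 1+\log\big(\min\{D,D_+\}/D_-\big),&D>D_-.\end{cases}$$
For every $r\in[1,2\Phi]$, both $qD_w$ and $D_w$ lie in $[D_-,D_+]$. By (6),
$$h(D_w)-h(\tau_w)\ge h(D_w)-h(qD_w)=1 .$$
The cost is $\nu(c')\log\Phi+(1+\log(4\lambda W/q))/\log(1/q)$. Apply (5).

(ii) Choose $r_0\in(c\Phi/c',\Phi)$, and put $r_j=r_0q^{j/2}$ for $0\le j\le\lfloor\nu(c')\log\Phi\rfloor$. These radii lie in $(c/c',\Phi)$. By (6), their intervals $[\tau_{W/2},D_{W/2}]$ are consecutive. A profile admissible for all of them gains at least $1$ on each interval, so it costs at least $\nu(c')\log\Phi$. Apply Theorem 3. ∎

## 7 Comparison with baselines

### Baselines

**Data-dependent hashing** has exponent $c^4/(c^2-1)^2=W^2/4$, and its query needs information about the database.

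**Data-independent filters** have exponent $(c^2+1)^2/(c^2-1)^2=(W-1)^2$.

### Evaluation

For every $c>1$,
$$W^2/4<\kappa(c)<\min\{W^2/2,\ (W-1)^2\}.\tag{7}$$
For the first inequality, take the optimal profile (3) and $w=W/2$. Concavity and (6) give
$$1\le h(D_w)-h(\tau_w)\le(4/W^2)\,h(D_w),\tag{8}$$
and $h(D_w)<h(\infty)$ because $G$ is strictly increasing. For the upper bounds, using $t^2/2$ in place of $G$ in (3) gives an admissible profile of cost $(W^2-1)/2$. Taking $m=1$ in (1) gives $\kappa\le1+\lambda(W-2)<(W-1)^2$.

| $c$ | Data-dependent | $\kappa(c)$ | Data-independent |
|---|---|---|---|
| $c\to1$ | $\sim\frac1{4(c-1)^2}$ | $\sim\frac1{2(c-1)^2}$ | $\sim\frac1{(c-1)^2}$ |
| $\sqrt2$ | 4 | 6.618 | 9 |
| $2$ | 1.778 | 2.369 | 2.778 |
| $\sqrt5$ | 1.563 | 2 | 2.25 |
| $3$ | 1.266 | 1.410 | 1.563 |

*Table 2: The three exponents.*

The first row follows from $a_m^2\sim2m$ and the fact that $m\le\kappa<m+1$ when $a_m\le W<a_{m+1}$.

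**Effect of public anchors.** Suppose that the database consists of independent samples from a law known to the client. The client may then train on as many independent public samples as it likes. The query may still depend on the database.

**Corollary 1.** *Even for such a client, there is a law for which Theorem 4(ii) holds with $W^2/4$ in place of $\kappa(c)$. By (7), this coefficient exceeds $\kappa(c)/2$.*

*Proof.* In the proof of Theorem 3, use only $w=W/2$ and take $\Sigma=D_w$. Then $O=0$, and the database is a sample from one fixed Gaussian law. Apply (8) to $g/\Lambda$, and take $c'$ close to $c$. ∎

This single instance is the Gaussian form of the random instance of Andoni et al. (2017). The larger constant $\kappa$ arises because one message must serve all values of $w$.

**One-probe data structures.** Such a structure stores $s$ cells of $b$ bits and has free shared randomness. A query reads one cell and outputs an index. If $\operatorname{dist}(x,S)\le1$, the indexed item must be within $c$ of $x$ with probability at least $1-\beta$.

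**Corollary 2.** *Fix $c>1$, $\beta\in(0,1/2)$ and $\eta>0$, and let $n$ be large. In every dimension, $n^{\kappa(c)+\eta}$ cells of $\lceil\log_2n\rceil$ bits suffice. If $d\ge C\log n$ for a suitable constant $C$, and $b=n^{o(1)}$, then $s\ge n^{(1-2\beta)\kappa(c)-\eta}$ is necessary.*

The proof is in Appendix C. For small $\beta$, one probe therefore needs polynomially more space than the $n^{o(1)}$ adaptive probes of data-dependent hashing.

## 8 Conclusion

We determined the first-order trade-off between local privacy, approximation factor and number of returned items for one-message Euclidean retrieval with small failure probability. For a fixed failure probability $\beta$, our bounds for pure privacy differ by a factor $1-\beta$, and the exact dependence on $\beta$ remains open. It is also open whether $\kappa(c)$ can be attained with a fast client and a sublinear-time server.

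## A Localization from a Gaussian sketch

**Lemma 1.** *Fix $0<r<R$ and $\zeta,\beta\in(0,1)$. There are a finite set $\mathcal G\subset[1,\lambda]$, a constant $C$ and a randomized procedure $\mathsf{List}(S,T,Z)$ with the following properties for all $n$, $d$ and $T\ge0$. The procedure outputs a set $\mathcal A$ of at most $C$ items of $S$ and, for each $w\in\mathcal G$, a set $\mathcal P_w\subset\mathbb R^d$ with*
$$|\mathcal P_w|\le Cn\exp\Big(-\frac{\theta T}{2w}+3\zeta\theta T\Big).\tag{9}$$
*If $\operatorname{dist}(x,S)\le r$ and $Z\sim\mathcal N(Tx,TI_d)$, then with probability at least $1-\beta$ one of the following holds:*

*(I) some $y'\in\mathcal A$ has $\|x-y'\|^2\le(1+\zeta)R^2$;*

*(II) some $w\in\mathcal G$ and $p\in\mathcal P_w$ have $\|x-p\|^2\le\tau_w$.*

*Proof.* Divide all points by $\sqrt\theta$, and replace $(T,Z)$ by $(\theta T,\sqrt\theta Z)$. We may then assume $\theta=1$, $r^2=W-2$ and $R^2=W$. The set $\mathcal G$ will contain $1$. If $T=0$, output $\mathcal P_1=S$ and leave the other sets empty. This suffices because $\tau_1=r^2$.

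Let $T>0$. With an independent Brownian bridge, extend $Z$ to a path $U_t=tx+B_t$ on $[0,T]$, where $B$ is a standard Brownian motion. This does not require knowledge of $x$. For the analysis, fix $i^*$ with $\|x-y_{i^*}\|\le r$.

Steps 1 to 4 concern one value $w\in[1,\lambda]$. Put $\rho=\sqrt w-1/\sqrt w$, so that $r^2-\rho^2=\tau_w$.

**Step 1: A process of weights.** For a probability vector $\pi$ on the database, define
$$o=\sum_i\pi_iy_i,\qquad s_i=\|y_i-o\|,\qquad \sigma^2=\sum_i\pi_is_i^2,\qquad \alpha=\frac1{\sqrt{w\max\{\sigma^2,w\}}},$$
$$u_i=\max\Big\{1+\frac{s_i^2-\sigma^2}2,\ s_i^2-\rho s_i\Big\},\qquad f_i=\alpha u_i-\Big(\frac12+\zeta\Big)\alpha^2s_i^2,\qquad \bar f=\sum_i\pi_if_i .$$
Note that $\alpha\le1$ and $\alpha^2\sigma^2\le1/w$. Also $\sum_i\pi_iu_i\ge\max\{1,\sigma^2-\rho\sigma\}$.

If $\sigma^2\le w$, then $\alpha=1/w$. If $\sigma^2>w$, then $\alpha(\sigma^2-\rho\sigma)=(\sigma-\rho)/\sqrt w\ge1/w$. In both cases $\alpha\sum_i\pi_iu_i\ge1/w$, and so
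$$\bar f\ge\frac1{2w}-\zeta.\tag{10}$$

Let $\pi_i=e^{\ell_i}/\sum_je^{\ell_j}$, start from $\ell_i(0)=-\log n$, and solve
$$d\ell_i=\alpha\langle y_i-o,\ dU_t-o\,dt\rangle+\Big(\bar f-f_i-\frac{\alpha^2s_i^2}2\Big)dt.\tag{11}$$
For fixed $S$ and $x$, the coefficients are bounded and Lipschitz in $\ell$, so there is a unique strong solution. The laws of $U$ for different $x$ are equivalent, so one functional of $U$ gives the solution for every $x$. The procedure can therefore use it.

By Itô's formula,
$$d\sum_ie^{\ell_i}=\sum_ie^{\ell_i}\big[\alpha\langle y_i-o,\,dU_t-o\,dt\rangle+(\bar f-f_i)\,dt\big]=0 .$$
Hence $\pi_i=e^{\ell_i}$ at all times.

**Step 2: Revealing times.** Write $y,s,u$ for $y_{i^*},s_{i^*},u_{i^*}$, and put $\Gamma=\langle y-o,x-o\rangle$. Then
$$\Gamma=\frac{s^2+\|x-o\|^2-\|x-y\|^2}{2}=s^2-\langle o-y,x-y\rangle.\tag{12}$$
Call a time *revealing* if $\Gamma<u$. At such a time, one of two cases holds.

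*Case 1: $\Gamma<1+(s^2-\sigma^2)/2$.* The first identity in (12) gives
$$\sum_j\pi_j\|x-y_j\|^2=\|x-o\|^2+\sigma^2<r^2+2=W .$$
By Markov's inequality, an item drawn from $\pi$ has squared distance at most $(1+\zeta)W$ from $x$ with probability at least $\zeta/(1+\zeta)$.

*Case 2: $\Gamma<s^2-\rho s$.* The second identity shows that $s>0$ and that the unit vector $e=(o-y)/s$ satisfies $\langle e,x-y\rangle>\rho$. Hence
$$\|x-(y+\rho e)\|^2\le r^2-\rho^2=\tau_w.\tag{13}$$
This case is impossible when $w=\lambda$, because then $\rho=r$.

**Step 3: Growth of the correct weight.** By (12), $\Gamma\ge s^2-rs$. Thus $u-\Gamma\le1+rs$ at all times. With $C_0=1+r^2/(2\zeta)$, it follows that
$$\alpha(\Gamma-u)\ge-\frac\zeta2\alpha^2s^2-C_0\mathbf 1\{\text{revealing}\}.$$
Let $Y_t=\int_0^t\alpha\langle y-o,dB\rangle$, so that $\langle Y\rangle_t=\int_0^t\alpha^2s^2$. Equation (11) becomes
$$d\ell_{i^*}=dY_t+\big[\alpha(\Gamma-u)+\zeta\alpha^2s^2+\bar f\,\big]dt .$$
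Let $V$ be the Lebesgue measure of the set of revealing times. Using (10),
$$\ell_{i^*}(T)\ge-\log n+\Big(Y_T+\frac\zeta2\langle Y\rangle_T\Big)+\Big(\frac1{2w}-\zeta\Big)T-C_0V .$$

The variable $\exp(-\zeta Y_T-\zeta^2\langle Y\rangle_T/2)$ has mean at most $1$. So for any $\beta'\in(0,1)$, the first bracket is at least $\zeta^{-1}\log\beta'$, except with probability $\beta'$. Outside this exceptional event, $V\le\zeta T/C_0$ implies that $i^*$ belongs to
$$\mathcal T=\Big\{i:\ \pi_i(T)\ge(\beta')^{1/\zeta}\,n^{-1}e^{T/(2w)-2\zeta T}\Big\}.$$
Since the weights sum to $1$, we always have $|\mathcal T|\le(\beta')^{-1/\zeta}\,n\,e^{-T/(2w)+2\zeta T}$.

**Step 4: Sampling.** Draw $C_1$ independent uniform times in $[0,T]$. At each one, record the center $o$ in a set $\mathcal O$, and add to $\mathcal A$ an item drawn from $\pi$.

Condition on a path with $V>\zeta T/C_0$. Each draw independently gives either (I) or a time in Case 2 with probability at least $\zeta^2/(C_0(1+\zeta))$. Choose $C_1$ so that all draws fail with probability at most $\beta'$. Together with Step 3, this shows that with probability at least $1-2\beta'$,
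$$\text{(I) holds,}\quad\text{or}\quad i^*\in\mathcal T,\quad\text{or}\quad\text{Case 2 holds at a sampled time.}\tag{14}$$

**Step 5: Combining adjacent values of $w$.** Choose $1=w_0<\dots<w_m=\lambda$ with $1/w_j-1/w_{j+1}\le2\zeta$. Run Steps 1 to 4 for each of $w_1,\dots,w_m$, with $\beta'=\beta/(2m)$. Denote the corresponding objects by $\rho_j,\mathcal T_j,\mathcal O_j$, and pool all sampled items in $\mathcal A$. Set $\mathcal G=\{w_0,\dots,w_{m-1}\}$ and
$$\mathcal P_{w_0}=\{y_i:i\in\mathcal T_1\},\qquad \mathcal P_{w_j}=\Big\{y_i+\rho_j\frac{o-y_i}{\|o-y_i\|}:\ i\in\mathcal T_{j+1},\ o\in\mathcal O_j,\ o\ne y_i\Big\}\quad(j\ge1).$$
The bound on $|\mathcal T_{j+1}|$ and the spacing of the grid give (9).

With probability at least $1-\beta$, statement (14) holds in all $m$ runs. Suppose that it does and that (I) fails. Case 2 is impossible in the last run, so $i^*\in\mathcal T_m$. Let $j+1$ be the first run with $i^*\in\mathcal T_{j+1}$. If $j=0$, then $y\in\mathcal P_{w_0}$ gives (II). Otherwise $i^*\notin\mathcal T_j$, so Case 2 holds at a sampled time of run $j$. Then (13) gives (II) for $w_j$. ∎

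## B Decoding the layers: proof of Theorem 2

Choose $\zeta\in(0,\eta]$ with $6\zeta\theta\sum_\ell v_\ell\le\eta/2$. Apply Lemma 1 with this $\zeta$ and failure probability $\beta2^{-K-1}$. For a set $A$ of layers and $w\in\mathcal G$, put
$$v_A=\sum_{\ell\in A}v_\ell,\qquad F_{A,w}=\{\ell\notin A:\Delta_\ell>\tau_w\},\qquad m_{\ell,w}=\big\lceil e^{v_\ell\tau_wL+2L^{2/3}}\big\rceil .$$
The decoder fixes independent coins $\omega_A$ for every set $A$.

A tuple of indices $(j_\ell)_{\ell\in F_{A,w}}$ is *proposed* by a point $p$ if each $j_\ell$ is among the first $m_{\ell,w}$ indices in the order that $p$ induces on codebook $\ell$ (Appendix D). The tuple *passes* if each $\mathsf H_\ell(j_\ell)$ equals the received hash.

> **Algorithm 1:** $\mathsf{Explore}(A,(j_\ell)_{\ell\in A})$, first called with $A=\emptyset$.
>
> 1. Run $\mathsf{List}\big(S,\ 2v_AL,\ \sum_{\ell\in A}z_{\ell,j_\ell}\big)$ with coins $\omega_A$. Add $\mathcal A$ to the output.
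> 2. For each $w\in\mathcal G$ with $F_{A,w}\neq\emptyset$, look for a passing tuple proposed by a point of $\mathcal P_w$. If there is one, take the first. For every $\ell\in F_{A,w}$, call $\mathsf{Explore}$ on $A\cup\{\ell\}$, using that tuple's index for layer $\ell$.

There are at most $(1+K|\mathcal G|)^K$ calls, so the output has constant size. A call is *correct* if $j_\ell=J_\ell$ for all $\ell\in A$.

Fix $A$, and consider the output of $\mathsf{List}$ on the true indices, whether or not the algorithm makes this call. Its input has law $\mathcal N(Tx,TI_d)$ with $T=2v_AL$, so Lemma 1 applies. Its output is independent of all hash functions and of the codebooks outside $A$.

**The true indices are proposed.** Suppose that $\mathcal P_w$ has a point with squared distance at most $\tau_w$ from $x$, and let $p$ be the first such point. Condition on $p$. By (17), with probability $1-o(1)$, it proposes $(J_\ell)_{\ell\in F_{A,w}}$.

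**No entirely false tuple passes.** Between $\tau_w$ and $D_w$, the function $\min\{\cdot,\Delta_\ell\}$ increases by at most $\theta/w$. It also increases by at most $\max\{\Delta_\ell-\tau_w,0\}$. Using the first bound for $\ell\in A$ and the second for $\ell\notin A$, we get from (4) that
$$1+\eta\le\frac{\theta v_A}w+\sum_{\ell\in F_{A,w}}v_\ell(\Delta_\ell-\tau_w).$$
Together with (9) and the choice of $\zeta$, this gives
$$|\mathcal P_w|\prod_{\ell\in F_{A,w}}\frac{m_{\ell,w}}{N_\ell}\le e^{-\eta L/2+o(L)}.\tag{15}$$
If $F_{A,w}$ is empty, (15) forces $\mathcal P_w$ to be empty for large $n$. Otherwise, condition on all codebooks and on $\omega_A$. A tuple that is wrong in every coordinate passes with probability $\prod_{\ell\in F_{A,w}}1/N_\ell$. By (15) and a union bound, with probability $1-o(1)$ no such proposed tuple passes.

**Conclusion.** There are only constantly many pairs $(A,w)$. For large $n$, with probability at least $1-\beta$, the conclusion of Lemma 1 and both statements above hold for all of them.

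On this event, consider a correct call in which (I) fails. Then (II) holds for some $w$, so $\mathcal P_w$ and $F_{A,w}$ are nonempty. The true tuple is proposed and passes, so the algorithm finds a passing tuple. That tuple is right in at least one coordinate. Hence the algorithm makes a correct call with a larger set $A$.

The first call is correct, and $A$ can grow at most $K$ times. So (I) holds in some call. The item it provides is within $\sqrt{1+\zeta}\,R\le(1+\eta)R$ of $x$. ∎

## C One-probe data structures: proof of Corollary 2

For the upper bound, use PrivateLayers with $k=1$ and omit randomized response. The string is the address, and each cell stores the index that the server would return.

For the lower bound, let $M$ consist of the shared coins and the address. We may assume that all coins are shared. Then $\mathrm I(M;X)\le\log s$. Use the query, the profile $g$ and the databases from the proof of Theorem 3, with $c'>c$ and one radius in $(c/c',1)$. The cell content $e\in\{0,1\}^b$ is a function of $(M,S)$, and the answer is a function of $(X,M,e)$.

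For a fixed string $e'$, let $p_i(O,M,\xi,e')$ be the probability that the answer on $(X,M,e')$ is $i$, when $X$ is drawn from its conditional law given $(O,M,\xi)$. Put
$$\mathcal K_{e'}=\{i:\ p_i(O,M,\xi_i,e')>1/2\}.$$
Given $(O,M,\xi_1,\dots,\xi_n,i^*)$, the law of $X$ depends only on $(O,M,\xi_{i^*})$. Hence $\mathbb E\,p_{i^*}(O,M,\xi_{i^*},e)\ge1-\beta-1/n$. By Markov's inequality,
$$\Pr[i^*\in\mathcal K_e]\ge1-2\beta-2/n .$$

Now resample $M$ given $O$, as in Theorem 3. Given $(O,M)$, the $\xi_i$ are then independent and identically distributed, and $i^*$ is uniform and independent of them. For fixed $e'$, the events $\{i\in\mathcal K_{e'}\}$ are independent. Their probabilities sum to at most $1$, because for each value of $\xi$ at most one $p_i$ exceeds $1/2$. Thus $\mathbb E\exp|\mathcal K_{e'}|\le\exp(2)$, and Jensen's inequality gives
$$\mathbb E\max_{e'}|\mathcal K_{e'}|\le b+2 .$$
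In the second experiment, therefore, $\Pr[i^*\in\mathcal K_e]\le(b+2)/n$. The same comparison of relative entropy yields, for every $w\in[1,\lambda]$,
$$g(D_w)-g(\tau_w)\ge(1-2\beta-2/n)\log\frac n{b+2}-\log2 .$$
By Theorem 1, $\log s$ is at least $\kappa(c')$ times the right-hand side. Taking $c'$ close to $c$ completes the proof. ∎

## D The Poisson matching lemma (Li and Anantharam 2021)

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. A *Poisson codebook* is a Poisson process $\{(z_j,t_j)\}_{j\ge1}$ on $\mathbb R^d\times[0,\infty)$ whose intensity is the product of $\gamma$ and Lebesgue measure. A probability measure $Q$ equivalent to $\gamma$ orders the indices by increasing $t_j\big/\frac{dQ}{d\gamma}(z_j)$.

**Theorem 6** (Li and Anantharam 2021, Definition 1 and Lemma 3). *Let $P,Q$ be probability measures equivalent to $\gamma$, and let $J$ be the first index in the order of $P$. Then $z_J\sim P$, and for every $m\ge1$, almost surely,*
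$$\Pr[J\text{ is not among the first }m\text{ indices in the order of }Q\mid z_J]\le\frac1m\frac{dP}{dQ}(z_J).\tag{16}$$

In layer $\ell$, the order induced by a point $p$ is that of $Q_p=\mathcal N(T_\ell p,T_\ell I_d)$, and $J_\ell$ is the first index in the order induced by $x$. Under $Q_x$, the variable $\log(dQ_x/dQ_p)$ is Gaussian with mean $v_\ell L\|x-p\|^2$ and variance $2v_\ell L\|x-p\|^2$. If $\|x-p\|^2\le\tau_w$, it exceeds $v_\ell\tau_wL+L^{2/3}$ with probability $o(1)$. By (16),
$$\Pr[J_\ell\text{ is not among the first }m_{\ell,w}\text{ indices in the order of }p]\le o(1)+e^{-L^{2/3}}=o(1),\tag{17}$$
uniformly in $x$, $p$ and $d$.
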